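# How fast can the weight of the generalized f-projection grow? Sharp thresholds in ℓ_p

Claude

*Autonomous unpublished manuscript*

***Abstract*—Saewan's hybrid scheme selects a zero of a maximal monotone operator by minimizing $\phi(\cdot,x_1)+2\rho f$ with a fixed weight $\rho$. To reach a zero that minimizes the convex function $f$ itself, assuming there is one, we let $\rho=\rho_n$ increase to infinity. For regularly varying weights and normal cone operators in $\ell_p$, $1<p<\infty$, strong convergence always holds if and only if $\rho_n=o(n^{1/\max\{p,2\}})$. For $p\ge2$ and resolvent parameters $r_n$ bounded away from zero, the same criterion applies to operators with a linear error bound. In $\ell_2$, under an error bound of order $\gamma\in(0,1]$ and with $\rho_n=n^a$, $r_n=n^b$, $b\geq 0$, the critical value of $a$ is $\min\{1/2,\gamma(b+1/2)\}$.**

## I. INTRODUCTION

Many problems of convex analysis ask for a zero of a maximal monotone operator $T$ from a Banach space $E$ to its dual. When the zero set $Z=T^{-1}0$ has several points, one may want the best of them for a convex criterion $f$, that is, a point of

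$$S=\operatorname{argmin}_{z\in Z}f(z).\tag{1}$$

The proximal point algorithm converges weakly to a zero in Hilbert space [2]. Solodov and Svaiter [3] obtained strong convergence by adding projections, and Kamimura and Takahashi [4] carried their method to Banach spaces. In 2008, Takahashi, Takeuchi and Kubota [5] introduced the shrinking version, which keeps all earlier half-spaces.

Meanwhile, Wu and Huang [6] defined the generalized $f$-projection, and Li, Huang and O'Regan [7] used it in a shrinking method. In 2021, Saewan [1] treated the following scheme, with $x_1\in C_1=C$ and a constant weight $\rho_n=\rho$ (the notation is recalled in Section II):

$$\begin{cases}y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JJ_{r_n}x_n),\\ C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)\},\\ x_{n+1}=\operatorname{argmin}_{z\in C_{n+1}}\{\phi(z,x_1)+2\rho_{n+1}f(z)\}.\end{cases}\tag{2}$$

By [1, Theorem 1], if $\liminf(1-\alpha_n)>0$ and $r_n\to\infty$, the iterates converge strongly to the minimizer of $\phi(\cdot,x_1)+2\rho f$ on $Z$. This point need not solve (1) for any finite $\rho$.

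The related outer approximation methods of Combettes [8] and of Beck and Sabach [9] also use a fixed objective with a uniform convexity property. Varying weights occur in the diagonal methods of Cabot [10] and of Boţ et al. [11]. There the weight balances an inner objective against an outer one, and no half-spaces are stored. For such two-level problems, Zhang et al. [12] proved lower bounds for first-order methods, with an instance that depends on the number of steps. We know of no earlier result on (2) with unbounded weights.

We determine how far the theorem of [1] extends in this direction. Theorem 1 proves strong convergence to a solution of (1) under an error bound and growth and regularity conditions on $\rho_n$. Theorems 2 and 3 give the corresponding counterexamples. In particular, $\rho_n=\sqrt n$ can destroy strong convergence for the normal cone of the positive cone of $\ell_2$, whatever the $r_n$ are. Our examples use the familiar device of a chain that reveals one coordinate per step [13]. We arrange infinitely many chains so that the method's own half-spaces start and stop them.

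## II. PRELIMINARIES

Throughout, $E$ is uniformly convex and uniformly smooth, $J$ is its normalized duality mapping, and

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

Thus

$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2.\tag{3}$$

For a nonempty closed convex set $K$, let $\Pi_Kx$ be the minimizer of $\phi(\cdot,x)$ on $K$, and let $N_K$ be the normal cone operator. The resolvent is $J_r=(J+rT)^{-1}J$. We write $p'=p/(p-1)$.

The *standing assumptions* are these:

- $C$ is closed and convex, $x_1\in C$, and $T$ is maximal monotone with $D(T)\subset C$;
- $f:E\to\mathbf R$ is convex and continuous, and $S\ne\emptyset$;
- $r_n>0$, $\alpha_n\in[0,1]$ and $\liminf(1-\alpha_n)>0$;
- $\{\rho_n\}$ is positive and nondecreasing.

Put $v_n=J_{r_n}x_n$ and $G_n=\phi(\cdot,x_1)+2\rho_nf$.

We say that $T$ has an *error bound of order* $\gamma\in(0,1]$ if there are $\kappa,\delta>0$ such that

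$$\operatorname{dist}(v,Z)\le\kappa\|v^*\|^\gamma\quad\text{whenever }v^*\in Tv,\ \|v^*\|\le\delta.\tag{4}$$

Normal cone operators satisfy (4) for every $\gamma$. The sequence $\{\rho_n\}$ is *regularly varying* of index $a$ if $\rho_{\lceil\theta n\rceil}/\rho_n\to\theta^a$ for every $\theta>0$.

*Lemma 1:* (Li et al. [7]). The function $G_n$ has a unique minimizer $\hat x$ on each nonempty closed convex set $K$, and $\phi(z,\hat x)+G_n(\hat x)\le G_n(z)$ for all $z\in K$.

*Lemma 2:* (Kohsaka and Takahashi [14]). If $u\in Z$, $x\in E$ and $r>0$, then $\phi(u,J_rx)\le\phi(u,x)$.

Convexity of the squared dual norm then gives $\phi(u,y_n)\le\phi(u,x_n)$ for $u\in Z$. Hence $Z\subset C_n$, and (2) is well defined.

A space is *$q$-convex*, $q\geq 2$, if its modulus of convexity is at least $c\varepsilon^q$ for some $c>0$. The space $L_p$ is $\max\{p,2\}$-convex. The next lemma is the power type case of the Xu–Roach inequality, applied to $E$ and to $E^*$.

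*Lemma 3:* (Xu and Roach [15]). If $E$ is $q$-convex and $E^*$ is $\bar q$-convex, there is $M$ such that, for all $R>0$ and $\|x\|,\|y\|\le R$,

$$\|x-y\|\le MR\Big(\frac{\phi(x,y)}{R^2}\Big)^{1/q},\qquad\|Jx-Jy\|\le MR\Big(\frac{\phi(x,y)}{R^2}\Big)^{1/\bar q}.$$

*Lemma 4:* Let $E=L_p$, $1<p<\infty$, and $0\le\alpha\le\alpha_0<1$. If $Jy=\alpha Jx+(1-\alpha)Jv$, then $\|x-v\|\le M\|x-y\|$, where $M$ depends only on $p$ and $\alpha_0$.

Proof. In any normed space, for $e>-1$, the map $\Phi_e(w)=\|w\|^ew$ satisfies

$$\|\Phi_e(w)-\Phi_e(w')\|\asymp(\|w\|+\|w'\|)^e\|w-w'\|,$$

with constants depending only on $e$. For the upper bound, normalize $\|w\|=1\ge\|w'\|=\tau$ and use $|\tau-\tau^{1+e}|\le M(1-\tau)\le M\|w-w'\|$. The lower bound is the upper bound for the inverse map $\Phi_{-e/(1+e)}$.

Now $J^{-1}u=\Phi_{p-2}(|u|^{p'-2}u)$. Applying the estimate first in $L_p$ and then pointwise gives

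$$\|J^{-1}(u+w)-J^{-1}u\|\asymp(\|u\|+\|w\|)^{2-p'}\big\|(|u|+|w|)^{p'-2}w\big\|_p .$$

Take $u=Jx$ and $w=Jv-Jx$. Replacing $w$ by $(1-\alpha)w$ changes the right side by a factor bounded above and away from zero. ∎

We next describe the spaces and operators of our examples. Let $1<p<\infty$ and $q=\max\{p,2\}$. We represent $\ell_p$ isometrically by the sequences $z=(\eta,t,\xi_2,\xi_3,\dots)$ with

$$\|z\|^p=P(\eta,t)+\sum_k|\xi_k|^p,\qquad P(\eta,t)=\begin{cases}|\eta|^p+|t|^p,&p\ge2,\\ \frac12\big(|\eta+t|^p+|\eta-t|^p\big),&p<2.\end{cases}$$

In each case the dual norm has the same form with exponent $p'$. The norm is invariant under sign changes of coordinates, and $Jz=\|z\|^{2-p}\nabla(\|z\|^p/p)$ preserves the sign of each coordinate.

For $0<h<1$, put $\psi(h)=-\frac1p\partial_tP(1,-h)$. This equals $h^{p-1}$ if $p\ge2$, and $\frac12((1+h)^{p-1}-(1-h)^{p-1})$ if $p<2$. Hence

$$\min\{1,p-1\}\,h^{q-1}\le\psi(h)\le h^{q-1}.\tag{5}$$

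From now on, $K$ is the cone of vectors with nonnegative coordinates. We use two operators with $Z=K$.

**(I)** $T=N_K$, with arbitrary $r_n>0$. Put $d_n(h)=h$ and $Q=1$.

**(II)** $p=2$, $r_n=n^b$ with $b\ge0$, and $T=\partial F$. Here $F(z)=\frac{\gamma}{1+\gamma}(-t)_+^{1+1/\gamma}$ if $\eta\ge0$ and all $\xi_k\ge0$, and $F(z)=\infty$ otherwise. This operator satisfies (4). Let $d_n(h)$ be the solution $d$ of $d+(d/r_n)^\gamma=h$, and put $Q=2^b$.

In both cases $d_n(h)$ increases with $h$, and

$$0<d_n(h)\le h,\qquad d_n(h)\le d_{n+1}(h)\le Qd_n(h).\tag{6}$$

In case (II) this holds because $d$ increases and $d/r_n$ decreases as $r_n$ increases. Finally, put

$$\sigma(d)=\big(d\psi(d)/q\big)^{1/p},\qquad\lambda=\tfrac12(1+1/p).$$

*Lemma 5:* There is $h_*\in(0,1)$ with the following property. Let $0<h\le h_*$, $d=d_n(h)$ and $\sigma\in\{0,\sigma(d)\}$. Let $x$ have coordinates $\eta=1$, $t=-h$, $\xi_n=-\sigma$ and $\xi_k\ge0$ for $k\ne n$. Then the half-space $\{z:\phi(z,J_{r_n}x)\le\phi(z,x)\}$ is given by

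(i) $\xi_n\ge\beta-\frac{q\sigma}{d}(t+h)$ with $\frac{\sigma}{2p}\le\beta\le\lambda\sigma$, if $\sigma=\sigma(d)$;

(ii) $t\ge-h+\chi d/q$ with $\lambda\le\chi\le\frac43$, if $\sigma=0$.

Proof. Put $v=J_{r_n}x$. The half-space is $2\langle z,Jx-Jv\rangle\le\|x\|^2-\|v\|^2$. We claim that it has the form

$$\psi(d)(t+h)+\sigma^{p-1}(\xi_n+\sigma)\ge\chi\Big(\frac{d\psi(d)}q+\frac{\sigma^p}p\Big),\tag{7}$$

where $\chi\to1$ as $h\to0$, uniformly in $n$ and $x$.

In case (II), the resolvent adds $d$ to $t$ and $\sigma$ to $\xi_n$. So (7) holds with $\chi=1$.

In case (I), $Jv$ is the positive part of $Jx$. Indeed, this choice gives $v\in K$, while $Jx-Jv$ is nonpositive and vanishes on the support of $v$. Computing $\|Jv\|$, we find

$$\|v\|^2=\|x\|^2\big(1-U/\|x\|^p\big)^{2/p'},\qquad U=U_0+\sigma^p,$$

where $U_0=P(1,-h)-\big(\frac1p\partial_\eta P(1,-h)\big)^{p'}$. If $p\ge2$, then $U_0=h^p$. If $p<2$, then $U_0=\frac p2h^2+O(h^4)$ and $\psi(h)\sim(p-1)h$. In both cases $U_0/p'\sim(1-1/q)h\psi(h)$. Since $\|x\|\ge1$, the half-space is

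$$\psi(h)t+\sigma^{p-1}\xi_n\ge-\tfrac12\|x\|^p\Big(1-\big(1-U/\|x\|^p\big)^{2/p'}\Big)=-(1+o(1))\,U/p'.$$

Adding $h\psi(h)+\sigma^p$ to both sides proves (7).

For $\sigma=0$, (7) gives (ii). For $\sigma=\sigma(d)$, it gives (i) with $\beta=(\chi(1+1/p)-1)\sigma$. The stated bounds hold for small $h$, because $1/p<\lambda<1$. ∎

## III. MAIN RESULTS

*Theorem 1:* Under the standing assumptions, let $E$ be $q$-convex and $E^*$ be $\bar q$-convex. Suppose that $E$ is an $L_p$ space or that all $\alpha_n=0$. Let $T$ satisfy (4), let $\rho_n\to\infty$, and assume that

$$\lim_{\theta\uparrow1}\liminf_{n\to\infty}\rho_{\lceil\theta n\rceil}/\rho_n=1,\tag{8}$$

$$\rho_n\Big(n^{-1/q}+\big(r_nn^{1/\bar q}\big)^{-\gamma}\Big)\to0.\tag{9}$$

Then the sequence (2) converges strongly to $s=\Pi_Sx_1$, and $f(x_n)-f(s)=o(1/\rho_n)$. If $T$ is a normal cone operator, the second term in (9) can be omitted.

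Proof. For $n\ge2$, put

$$H_n=2\rho_n(f(s)-f(x_n)),\qquad D_n=G_n(s)-G_n(x_n)=H_n+\phi(s,x_1)-\phi(x_n,x_1).$$

Lemma 1 gives $D_n\ge\phi(s,x_n)\ge0$. Applied to $G_k$ and $x_l\in C_k$, it also gives

$$D_l+\phi(x_l,x_k)\le D_k+(1-\rho_k/\rho_l)H_l,\qquad2\le k\le l.\tag{10}$$

Since $s$ minimizes $f$ on $Z$, there is $\zeta\in\partial f(s)$ with $\langle z-s,\zeta\rangle\ge0$ on $Z$. Thus $f(s)-f(x_n)\le\langle z-x_n,\zeta\rangle$ for all $z\in Z$, and

$$H_n\le2\|\zeta\|\rho_n\operatorname{dist}(x_n,Z).\tag{11}$$

Let $M_0=1+\|s\|+\|x_1\|$ and $R_n=(D_n+M_0^2)^{1/2}\geq 1$. By (3) and Lemma 2, the norms of $x_n,y_n,v_n$ are at most $\|s\|+\sqrt{D_n}\le2R_n$, and $\phi(x_n,x_1)\le2R_n^2$. Therefore

$$R_n^2-2M_0^2\le H_n\le3R_n^2.\tag{12}$$

Since $\operatorname{dist}(x_n,Z)\le3R_n$, (11) and (12) show that $R_n=O(\rho_n)$.

We first find a nearly feasible iterate shortly before each time $n$. By (8), we may fix $\theta<1$ so close to 1 that $m=\lceil\theta n\rceil$ satisfies $\rho_m\ge\frac56\rho_n$ for large $n$. Below, $n$ is large and $M$ denotes constants independent of $n$. From (10) and (12),

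$$R_l^2\le2R_k^2,\qquad m\le k\le l\le n.\tag{13}$$

Summing (10) over consecutive indices, we obtain

$$\sum_{k=m}^{n-1}\phi(x_{k+1},x_k)\le D_m+6R_m^2\,\frac{\rho_n-\rho_m}{\rho_m}\le3R_m^2.$$

So there is $k=k(n)\in[m,n)$ such that

$$\phi(x_{k+1},y_k)\le\phi(x_{k+1},x_k)\le MR_m^2/k,$$

where the first inequality holds because $x_{k+1}\in C_{k+1}$. These three points have norm at most $3R_m$. Lemma 3 yields

$$\|x_k-y_k\|\le MR_mk^{-1/q},\qquad\|Jx_k-Jy_k\|\le MR_mk^{-1/\bar q}.$$

Both estimates hold with $v_k$ in place of $y_k$. This is immediate if $\alpha_k=0$. Otherwise it follows from Lemma 4 and $Jx_k-Jy_k=(1-\alpha_k)(Jx_k-Jv_k)$.

The element $v_k^*=(Jx_k-Jv_k)/r_k$ of $Tv_k$ thus has norm at most $MR_m/(r_kk^{1/\bar q})$. This tends to zero by (9), since $R_m=O(\rho_k)$ and $\gamma\le1$. Hence (4) applies. Using $R_m^\gamma\le R_m$ and (9), we get

$$\rho_k\operatorname{dist}(x_k,Z)=o(R_m).\tag{14}$$

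For a normal cone operator we have $v_k\in Z$, so (14) needs only the first term in (9).

Next we prove boundedness. By (11)–(14), for large $n$,

$$R_n^2\le2R_k^2\le4M_0^2+o(R_m)\le4M_0^2+\tfrac12R_m^2.$$

Since $m<n$, induction shows that $R=\sup_nR_n$ is finite.

Now (14) and (11) give $\operatorname{dist}(x_{k(n)},Z)\to0$ and $\limsup H_{k(n)}\le0$. By (12), $H_n$ is bounded, so $f(x_n)\to f(s)$. Every weak cluster point of $\{x_{k(n)}\}$ therefore lies in $S$. By weak lower semicontinuity and the definition of $s$,

$$\liminf\phi(x_{k(n)},x_1)\ge\phi(s,x_1).$$

It follows that $D_{k(n)}\to0$. Finally, (10) gives

$$\limsup_nD_n\le3R^2\limsup_n\big(1-\rho_{\lceil\theta n\rceil}/\rho_n\big).$$

Letting $\theta\uparrow1$, we obtain $D_n\to0$. Hence $\phi(s,x_n)\to0$, so $x_n\to s$, and then $H_n\to0$. ∎

We turn to the counterexamples. The next lemma holds the iterates at a level $t=-h_j$ for many steps. Each new half-space is satisfied by moving a fresh coordinate $\xi_n$, and that move pushes the next coordinate out of $K$.

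*Lemma 6:* Consider case (I) or (II), with $C=E$, $x_1=0$, $\alpha_n=0$ and any positive nondecreasing $\{\rho_n\}$. Let $s=(1,0,0,\dots)$. There are a Lipschitz convex function $f$, a number $\varepsilon>0$, levels $h_j\downarrow0$ in $(0,1)$, and a partition of $\{2,3,\dots\}$ into consecutive blocks $I_j=\{m_j,\dots,n_j\}$, $m_j<n_j$, with the following properties. Write $d_k=d_k(h_j)$ for $k\in I_j$.

(a) $h_{j+1}\ge\max\{h_j/3,\ h_j-d_{n_j}\}$, and

$$\varepsilon\le\sum_{k\in I_j}d_k^{q-1}\big(\rho_k^{-1}+h_j\big)\le2\varepsilon.\tag{15}$$

(b) $f(z)\ge f(s)+\frac34t$ on $K$, and $s=\Pi_Sx_1$.

(c) The sequence (2) converges weakly to $s$, and $\|x_{n_j}-s\|^p\ge c\sum_{k=m_j}^{n_j-1}d_k^q$ for a constant $c>0$.

(d) If $n\in I_j$, then $x_n$ has $t$-coordinate $-h_j$, and

$$\tfrac12\|z\|^2+\rho_nf(z)\ge\tfrac12\|x_n\|^2+\rho_nf(x_n)+\tfrac14\rho_n|t+h_j|,\qquad z\in C_n.\tag{16}$$

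Proof. We first define the points $x_n$, and then a function $f$ for which (2) generates them. Put $B=2qQ$ and $\varepsilon=1/(24q(2+B))$. Choose $0<h_1\le h_*$ with

$$h_1(\rho_1^{-1}+1)<\varepsilon,\qquad24qBh_1\le\rho_1.$$

Since $x_1\in Z$, we have $C_2=E$. Start with $m_1=2$.

Given $m_j$ and $h_j$, let $n_j$ be the first index at which the sum in (15) reaches $\varepsilon$. Its terms are less than $\varepsilon$ and, by (6), bounded away from zero. So $m_j<n_j<\infty$ and (15) holds. Put $\sigma_k=\sigma(d_k)$ for $m_j\le k<n_j$, and $\sigma_{n_j}=0$.

For $n\in I_j$, define $x_n$ successively by

$$\eta=1,\qquad t=-h_j,\qquad\xi_k=\beta_k\ \ (m_j\le k<n),\qquad\xi_n=-\sigma_n,$$

with all other coordinates zero. Here $\beta_k\in[\sigma_k/(2p),\lambda\sigma_k]$ is supplied by Lemma 5(i), so that the half-space generated at $x_k$ is

$$\xi_k\ge\beta_k-\frac{q\sigma_k}{d_k}(t+h_j).\tag{17}$$

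By Lemma 5(ii), the half-space generated at $x_{n_j}$ has the form $t\ge-h_{j+1}$, where

$$\lambda d_{n_j}/q\le h_j-h_{j+1}\le\tfrac23d_{n_j}.\tag{18}$$

This defines $h_{j+1}$, and we set $m_{j+1}=n_j+1$. Property (a) follows.

By (18), $\sum_jd_{n_j}\le2qh_1$. Since $d_{n_j}\ge d_1(h_j)$, this forces $h_j\to0$. Also $\sigma_k^p\le d_k^q$ by (5), so (15) gives

$$\sum_{k\in I_j}\sigma_k^p\le2\varepsilon,\qquad\sum_{k\in I_j}\frac{\sigma_k^p}{d_k\rho_k}\le2\varepsilon.\tag{19}$$

Thus $1\le\|x_n\|\le3$ for $n\geq 2$. The points converge coordinatewise, hence weakly, to $s$. The lower bound in (c) follows from $\beta_k\ge\sigma_k/(2p)$ and (5).

We check that $x_n\in C_n$ for $n\in I_j$. The earlier inequalities (17) of block $j$ hold with equality, and $-h_j\ge-h_{i+1}$ for $i<j$. If $m_i\le k<n_i$ with $i<j$, then $x_n$ has $\xi_k=0$. The inequality generated at $x_k$ holds because (18) and (6) give

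$$\frac{q\sigma_k}{d_k}(h_i-h_j)\ge\lambda\sigma_k\ge\beta_k.$$

Next we define $f$. Put $w_k=3\sigma_k^{p-1}/\rho_k$ and $c_j=Bw_{m_j}\sigma_{m_j}/d_{m_j}$, and let

$$f_k(z)=\begin{cases}\max\{w_k(\xi_k+\sigma_k),\ c_j|t+h_j|\},&k=m_j,\\[2pt] w_k\big(\xi_k+\frac{\sigma_k}{\beta_{k-1}}\xi_{k-1}\big)_+,&m_j<k<n_j,\\[2pt] 0,&k=n_j,\end{cases}$$

$$\tilde f(z)=t+\frac3{\rho_1}(1-\eta)_++\sum_{k\ge2}f_k(z),\qquad f(z)=\tilde f(z)+2(-h_1-t)_+.$$

Within a block, $\sigma_k/\beta_{k-1}\le2pQ\le B$. Moreover,

$$\sum_jc_j\le\frac{3B}{\rho_1}\sum_jd_{n_j}\le\frac14,\qquad\sum_kw_k^{p'}\le3^{p'}\rho_1^{1-p'}\,2\varepsilon\sum_jd_{n_j}<\infty,$$

where the second estimate uses (19). Since $f_{m_j}(0)\le c_j$, the series converges at 0. By Hölder's inequality, $f$ is a finite Lipschitz convex function.

Each $f_k$ is nondecreasing in the $\xi$-coordinates. So on $K$,

$$f(z)\ge f(s)+\tfrac34t+\tfrac3{\rho_1}(1-\eta)_+.$$

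Hence $s\in S$, and every point of $S$ has $\|z\|\ge\eta\ge1$. This proves (b).

It remains to prove (16), which also shows by induction that (2) generates our points. Fix $n\in I_j$ and put $\tau=\|x_n\|^{2-p}\in(0,3]$. We choose subgradients of the terms of $\tilde f$ at $x_n$ as follows.

- For $i\ne j$, (18) and (6) give $|h_i-h_j|\ge d_{m_i}/B$. So the second entry attains the maximum in $f_{m_i}(x_n)$, and we take $\pm c_i$ in the $t$-coordinate.
- For $m_j\le k<n$, the affine expression in $\xi$ that defines $f_k$ is positive and equals $f_k(x_n)$. We take its gradient.
- For $k=n<n_j$, that expression and $f_k$ both vanish at $x_n$. We take $\tau/3$ times its gradient.
- Every other $f_k$ is nonnegative and vanishes at $x_n$. We take zero.
- For $\frac3{\rho_1}(1-\eta)_+$ we take $-(Jx_n)_\eta/\rho_n$, which lies in $[-3/\rho_1,0]$.

Let $\zeta\in\partial\tilde f(x_n)$ be the resulting subgradient, and let $u=Jx_n+\rho_n\zeta$. Its $\eta$-coordinate and its $\xi_n$-coordinate cancel. Only $u_t$ and the $\xi$-coordinates $u_k$ with $m_j\le k<n$ remain.

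Since $-3h_1\le(Jx_n)_t\le0$, we have $\rho_n/2\le u_t\le5\rho_n/4$. Since $\tau\beta_k^{p-1}\le\rho_kw_k\le\rho_nw_k$, we have

$$0\le u_k\le\rho_n\big(2w_k+w_{k+1}\sigma_{k+1}/\beta_k\big).$$

Using $\sigma_k/\beta_k\le2p$, (6) and (19), we obtain

$$0\le\sum_{k=m_j}^{n-1}\frac{q\sigma_k}{d_k}u_k\le q(2+B)\rho_n\sum_{k\in I_j}\frac{w_k\sigma_k}{d_k}\le6q(2+B)\varepsilon\rho_n=\frac{\rho_n}4.$$

For $z\in C_n$, convexity and (17) now give

$$\tfrac12\|z\|^2+\rho_n\tilde f(z)-\tfrac12\|x_n\|^2-\rho_n\tilde f(x_n)\ge\langle z-x_n,u\rangle\ge\mu(t+h_j),$$

where $\mu=u_t-\sum_kq\sigma_ku_k/d_k\in[\rho_n/4,5\rho_n/4]$. As $f\ge\tilde f$ with equality at $x_n$, this proves (16) when $t\ge-h_j$. A point of $C_n$ can have $t<-h_j$ only if $j=1$. In that case $\rho_n(f-\tilde f)(z)=2\rho_n|t+h_1|$, and (16) follows again. ∎

*Theorem 2:* Let $E=\ell_p$, $1<p<\infty$, and $q=\max\{p,2\}$. Let $\{\rho_n\}$ be positive and nondecreasing, with

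$$\limsup_{n\to\infty}\frac{\rho_n^{q-1}}{\sum_{k\le n}\rho_k^{-1}}>0.\tag{20}$$

This holds, in particular, if $\inf_n\rho_nn^{-1/q}>0$. Take $T=N_K$, $C=E$, $x_1=0$ and $\alpha_n=0$. Then there is a Lipschitz convex function $f$ with $S\ne\emptyset$ such that, for every choice of $\{r_n\}$, the sequence (2) converges weakly to $\Pi_Sx_1$ but does not converge strongly.

Proof. Apply Lemma 6 in case (I), where $d_k=h_j$ on $I_j$. Suppose that $x_n\to s$. Then $|I_j|h_j^q\to0$ by (c). For large $j$, (15) therefore gives

$$\frac\varepsilon2\le h_j^{q-1}\sum_{k\in I_j}\rho_k^{-1}\le\frac{|I_j|h_j^q}{\rho_{m_j}h_j}.$$

In particular, $\rho_{m_j}h_j\to0$. For $n\in I_j$, use the first inequality for block $j-1$, together with $h_{j-1}\le9h_{j+1}$. This gives

$$\frac{\rho_n^{q-1}}{\sum_{k\le n}\rho_k^{-1}}\le\frac2\varepsilon(\rho_nh_{j-1})^{q-1}\le\frac2\varepsilon\big(9\rho_{m_{j+1}}h_{j+1}\big)^{q-1}\to0,$$

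contrary to (20). ∎

In this example, $s$ minimizes $\|\cdot\|^2+2\rho f$ on $K$ for every $\rho\ge\rho_1$. By [1], all these constant weights give strong convergence to the same point $s$. The failure comes from the growth of the weight alone.

The second term of (9) has its own counterexample.

*Theorem 3:* Let $E=\ell_2$, $0<\gamma\le1$, $\rho_n=n^a$ and $r_n=n^b$, where $b\ge0$ and

$$\gamma(b+1/2)<a\le1/2.$$

There are a subdifferential $T$ satisfying (4) and a Lipschitz convex objective with $S\ne\emptyset$ such that the sequence (2), with $C=E$, $x_1=0$ and $\alpha_n=0$, is bounded but does not converge weakly.

Proof. Apply Lemma 6 in case (II). We first show that $\{\rho_{n_j}h_j\}$ is unbounded. Otherwise $h_j\le Mk^{-a}$ for $k\in I_j$. Put $\nu=a/\gamma-b$, so that $\nu>1/2\ge a$. Then $d_k\le k^bh_j^{1/\gamma}\le Mk^{-\nu}$, and (15) gives $\varepsilon\le M\sum_{k\in I_j}k^{-\nu-a}$. By (a),

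$$1-\frac{h_{j+1}}{h_j}\le n_j^bh_j^{1/\gamma-1}\le Mn_j^{a-\nu}\le M'\sum_{k\in I_j}k^{-2\nu}.$$

The right side is summable in $j$, which contradicts $h_j\to0$.

We can thus choose an infinite set $\Lambda$ of indices such that

$$\sum_{j\in\Lambda}\frac2{\rho_{n_j}h_j}\le\frac14,\qquad h_l\le h_j/9\quad\text{for }j<l\text{ in }\Lambda.$$

Add to the space one orthogonal coordinate $\omega$, on which $F$ does not depend. Then $Z=K\times\mathbf R$, and (4) still holds. Add to $f$ the function

$$g(t,\omega)=\sum_{j\in\Lambda}\frac1{\rho_{n_j}}\max\Big\{1-\omega,\ \frac{2|t+h_j|}{h_j}\Big\}.$$

It is convex and Lipschitz, with Lipschitz constant at most $1/4$ in $t$. It is nonincreasing in $\omega$, and independent of $\omega$ for $\omega\ge1$. Since $g(0,\omega)\ge g(0,0)$, property (b) shows that $(s,0)$ minimizes $f+g$ on $Z$.

By (16) and induction, the new shrinking sets are $C_n\times\mathbf R$ and the new iterates are $(x_n,\omega_n)$, where

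$$\omega_n=\operatorname{argmin}_\omega\big\{\tfrac12\omega^2+\rho_ng(-h_i,\omega)\big\}\in[0,1],\qquad n\in I_i.$$

Let $j\in\Lambda$. At $n=n_j$, the function being minimized is $\frac12\omega^2+(1-\omega)_+$ plus a nonincreasing function. Hence $\omega_{n_j}=1$.

On the other hand, (a) provides a level $h_i\in[h_j/6,h_j/2]$. It satisfies $|h_i-h_l|\ge h_l/2$ for all $l\in\Lambda$. So $g(-h_i,\cdot)$ is constant on $[0,\infty)$, and $\omega_n=0$ for $n\in I_i$. Thus $\omega_n$ takes each of the values 0 and 1 infinitely often. ∎

For given $\{\rho_n\}$ and $\{r_n\}$, call (2) *convergent on a class of operators* if it converges strongly for every $T$ in the class and all $C,f,x_1,\{\alpha_n\}$ satisfying the standing assumptions.

*Corollary 1:* Let $E=\ell_p$, $1<p<\infty$, and let $\rho_n\to\infty$ be nondecreasing and regularly varying. Then (2) is convergent on the class of normal cone operators if and only if

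$$\rho_n=o\big(n^{1/\max\{p,2\}}\big).$$

If $p\ge2$ and $\inf r_n>0$, the same equivalence holds for the class of maximal monotone operators with an error bound of order 1.

Proof. Regular variation implies (8), and $\bar q=2$ when $p\ge2$. So sufficiency follows from Theorem 1.

Conversely, let $a$ be the index, and suppose that $\rho_n$ is not $o(n^{1/q})$. If $a>1/q$, then $\inf\rho_nn^{-1/q}>0$. If $a\le1/q$, Karamata's theorem [16] gives $\sum_{k\le n}\rho_k^{-1}\sim n/((1-a)\rho_n)$. In either case (20) holds, and Theorem 2 applies. ∎

Theorems 1–3 also give the following statement directly.

*Corollary 2:* Let $E=\ell_2$, $0<\gamma\le1$, $\rho_n=n^a$ and $r_n=n^b$, with $a>0$ and $b\ge0$. Put

$$a_*=\min\{1/2,\ \gamma(b+1/2)\}.$$

On the class of maximal monotone operators with an error bound of order $\gamma$, the scheme (2) is convergent if $a<a_*$. It is not convergent if $a>a_*$ or $a=1/2$.

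## IV. APPLICATIONS

### A. Convex minimization problem

Let $F$ be a proper lower semicontinuous convex function on $\ell_2$ with a minimizer. For $T=\partial F$, problem (1) minimizes $f$ over $\operatorname{argmin}F$. We say that $F$ has *growth of order* $m\ge2$ if $F-\min F\ge c\operatorname{dist}(\cdot,\operatorname{argmin}F)^m$ for some $c>0$.

*Theorem 4:* Let $\rho_n=n^a$ and $r_n=n^b$, with $a>0$ and $b\ge0$. On the class of subdifferentials of such functions with growth of order $m$, the scheme (2) is convergent if

$$a<\min\Big\{\frac12,\ \frac{b+1/2}{m-1}\Big\},$$

and it is not convergent if $a$ exceeds this number.

Proof. For $v^*\in\partial F(v)$ we have $F(v)-\min F\le\|v^*\|\operatorname{dist}(v,Z)$. So (4) holds with $\gamma=1/(m-1)$, and Theorem 1 applies. The operators in Theorems 2 and 3 are subdifferentials of functions with growth of order $1+1/\gamma=m$. ∎

Thus increasing $r_n$ compensates for a flat minimum, but only up to the exponent $1/2$.

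### B. Variational inequality problem

Let $A:C\to\ell_2$ be monotone and hemicontinuous. Then $T=A+N_C$ is maximal monotone, and $Z$ is the solution set of the variational inequality for $A$ on $C$ [17]. With $P_C$ the metric projection, consider the residual bound

$$\operatorname{dist}(v,Z)\le\kappa\|v-P_C(v-Av)\|,\qquad v\in C.\tag{21}$$

*Theorem 5:* Let $\inf r_n>0$, and let $\rho_n\to\infty$ be nondecreasing and regularly varying. The scheme (2) converges strongly for all such problems satisfying (21) and the standing assumptions if and only if $\rho_n=o(\sqrt n)$. The counterexample can be taken with $C=\ell_2$ and $A$ Lipschitz.

Proof. If $v^*\in Tv$, then $v=P_C(v+v^*-Av)$. So the residual in (21) is at most $\|v^*\|$, and Theorem 1 gives sufficiency.

For necessity, take $C=\ell_2$ and $A=c(I-P_K)$ with $c\inf r_n\ge5$. Then $Z=K$, (21) holds, and

$$J_{r_n}x=x+\chi_n(P_Kx-x),\qquad\chi_n=\frac{cr_n}{1+cr_n}\in[5/6,1).$$

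Hence (7) holds with $d=h$ and $\chi=\chi_n$. Since $\lambda=3/4$ and $\frac32\chi_n-1\in[\frac14,\frac12]$, both conclusions of Lemma 5 hold. The proof of Lemma 6 uses the operator only through these conclusions and $Z=K$. The arguments for Theorem 2 and Corollary 1 therefore apply unchanged. ∎

## V. CONCLUSION

Under the hypotheses of Theorem 1, the constant weight in the scheme of [1] can be replaced by an unbounded one, and the limit then minimizes $f$ over the zeros of $T$. For normal cones in $\ell_p$ and nondecreasing regularly varying weights, the admissible growth is exactly $o(n^{1/\max\{p,2\}})$. For power sequences and Hölder error bounds in $\ell_2$, we found the critical exponent. We have not decided the boundary case $a=\gamma(b+1/2)<1/2$. Our examples are infinite-dimensional and do not determine the thresholds in finite dimension.
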